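# Dimension-free stability and sharp perturbation bounds for multilinear PageRank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the minimal solution of the third-order multilinear PageRank equation $\mathbf x=(1-\alpha)\mathbf v+\alpha\mathscr P\mathbf x^2$ can move when the entries of $\mathbf v$ and $\mathscr P$ undergo relative changes of size at most $\varepsilon\le 1/2$ that keep them stochastic. In the 2-norm the change is at most $600\varepsilon$, for every dimension $n$, every $\alpha\in(0,1)$ and all data, although the Jacobian is singular at $\alpha=1/2$. In the 1-norm, for $n\ge2$, the worst-case relative change is
$$\varepsilon\min\{\sqrt n,\ 1+\log(1/\varepsilon),\ 1+\log(1/|1-2\alpha|)\}$$
up to absolute constants. If $\mathbf v$ is uniform, each entry changes by a factor of at most $\exp(5\sqrt n\,\varepsilon)$, and the order $\sqrt n$ is attained at $\alpha=1/2$. Finally, for $\alpha\le1/2$, a stochastic vector with componentwise relative residual $\varepsilon\le1/2$ lies within $O(\varepsilon\log^2(1/\varepsilon))$ of the solution in the 1-norm.

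**Key words.** multilinear PageRank, structured perturbation, condition number, singular Jacobian, branching process

## 1. Introduction

The subject of this paper is the multilinear PageRank equation of Gleich, Lim and Yu [7],
$$\mathbf x=T(\mathbf x):=(1-\alpha)\mathbf v+\alpha\mathscr P\mathbf x^2. \tag{1.1}$$
Here $\alpha\in(0,1)$, $\mathbf v\in\mathbb R^n$ is a stochastic vector, and $\mathscr P$ is an $n\times n\times n$ stochastic tensor: $p_{ijk}\ge0$ and $\sum_ip_{ijk}=1$. The equation has a minimal nonnegative solution $\mathbf m$, which for $\alpha\le1/2$ is its only stochastic solution. The inverse of the Jacobian at $\mathbf m$ has 1-norm $1/\eta$, where
$$\eta=|1-2\alpha|.$$

Normwise perturbation and residual bounds for this equation and its relatives appear in [6, 8, 10, 11]. They rest on contraction estimates. For instance, Fasino and Tudisco [6, Theorem 6.1] identify the best 1-norm Lipschitz constant $\mathcal T(\mathscr P)\le2$ of $\mathbf x\mapsto\mathscr P\mathbf x^2$ on stochastic vectors. For $\alpha<1/2$ this gives the amplification factor $1/(1-\alpha\mathcal T(\mathscr P))$, which is $1/\eta$ in the worst case.

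Najafi Kalyani and Poloni [13] observed that the singularity need not be felt if the perturbation is small in the componentwise relative sense and also preserves stochasticity. Their Theorem 4.4, the closest earlier result, bounds the componentwise error by about $2\omega\varepsilon$. The factor $\omega$ comes from a partial inverse of the Jacobian. It depends on the data and on the solution, and no a priori estimate for it is given. This leaves open how stable the problem is in the worst case.

Both restrictions on the perturbation matter.

**Example 1.** Let $\alpha=1/2$ and $\mathbf v=(1-\delta,\delta)^T$. Let $p_{111}=1$, and $p_{2jk}=1$ for $(j,k)\ne(1,1)$. Then $\mathbf m=(1-\sqrt\delta,\sqrt\delta)^T$. Changing $\delta$ from $0$ to $\varepsilon$ preserves stochasticity, but moves $m_2$ by $\sqrt\varepsilon$. Replacing $\mathbf v$ with $(1-\varepsilon)\mathbf v$ is a small relative change, but lowers $m_1+m_2$ by $\sqrt\varepsilon$.

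We consider stochasticity-preserving relative perturbations of $\mathbf v$ and $\mathscr P$ of size $\varepsilon\le1/2$, with $\alpha$ fixed. Our main result (Theorem 5.3) is
$$\|\tilde{\mathbf m}-\mathbf m\|_2\le600\,\varepsilon\,\|\mathbf m\|_1\le 600\,\varepsilon . \tag{1.2}$$
It needs no positivity or irreducibility assumption. In the 1-norm we prove
$$\frac{\|\tilde{\mathbf m}-\mathbf m\|_1}{\|\mathbf m\|_1}\le600\,\varepsilon L,\qquad L=\min\Big\{\sqrt n,\ 1+\log\frac1\varepsilon,\ 1+\log\frac1\eta\Big\}. \tag{1.3}$$
This is sharp up to an absolute constant for every $n\ge2$, $\alpha$ and $\varepsilon\le1/2$ (Theorem 6.1). Thus the true worst-case dependence on the norm of the inverse Jacobian is logarithmic.

For uniform $\mathbf v$ we show that the componentwise condition number is $O(\sqrt n)$ for all $\alpha$, and that this order is attained at $\alpha=1/2$ (Theorems 4.2 and 6.1). For comparison, O'Cinneide's bound for the stationary vector of an ordinary Markov chain [14] has order $n\varepsilon$. A birth–death chain drifting towards both endpoints attains that order even in the $\infty$-norm, so (1.2) has no analogue for linear chains.

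We also bound the error of a computed stochastic vector in terms of its componentwise residual, uniformly for $\alpha\le1/2$ (Theorem 3.4).

The proofs view $\mathbf m$ as the law of the root state of a random tree, as in [1, 3]. They use several classical tools: the Hellinger transform [9], the conditional-expectation formula for logarithmic derivatives familiar from Fisher information inequalities [2], convex order [16], and Vitali's covering argument. The main new step is Theorem 5.1, a factorization that constrains the law of the relative sensitivities of the entries of $\mathbf m$.

Section 2 collects preliminaries. Section 3 proves the logarithmic bounds, Section 4 the componentwise bound, and Section 5 the bound (1.2). Section 6 constructs the extremal examples, and Section 7 concludes.

## 2. Useful results

### 2.1. Notation and perturbation model

We write $(\mathscr P\mathbf x\mathbf y)_i=\sum_{j,k}p_{ijk}x_jy_k$, and $\mathscr P_{(1)}$ for the $n\times n^2$ matrix with columns $p_{\cdot jk}$. Inequalities and absolute values are entrywise. Logarithms are natural, and $\log(1/0)=\infty$.

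A *stochastic $\varepsilon$-perturbation* of $(\mathbf v,\mathscr P)$ is a stochastic pair $(\tilde{\mathbf v},\tilde{\mathscr P})$ such that
$$|\tilde{\mathbf v}-\mathbf v|\le\varepsilon\mathbf v,\qquad|\tilde{\mathscr P}-\mathscr P|\le\varepsilon\mathscr P .$$
These are the zero-sum perturbations of [13]. The minimal solution for the perturbed data, with the same $\alpha$, is denoted by $\tilde{\mathbf m}$. Throughout the paper, $0<\varepsilon\le1/2$.

### 2.2. Results on the minimal solution

**Theorem 2.1** ([12, 15]; see [13, Theorems 2.1 and 2.2]). *Equation (1.1) has a nonnegative solution $\mathbf m$ with $\mathbf m\le\mathbf x$ for every nonnegative solution $\mathbf x$. If $\alpha\le1/2$, then $\mathbf m$ is stochastic.*

We use three consequences.

First, the substitution $\mathbf x=\frac{1-\alpha}\alpha\mathbf y$ turns (1.1) into the same equation with parameter $1-\alpha$. Our statements for $\alpha\in(0,1)$ are invariant under this scaling, so *in all proofs we assume $\alpha\le1/2$*.

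Second, for $\alpha\in[0,1/2]$ the stochastic solution is unique. By compactness, it depends continuously on $(\alpha,\mathbf v,\mathscr P)$.

Third, let $\alpha<1/2$ and define $R_{\mathbf m}\mathbf h=\mathbf h-\alpha\mathscr P\mathbf m\mathbf h-\alpha\mathscr P\mathbf h\mathbf m$. The Neumann series gives $\|R_{\mathbf m}^{-1}\|_1=1/\eta$. By the implicit function theorem, $\mathbf m$ depends smoothly on the data.

### 2.3. A scalar quadratic

For $\alpha\le1/2$ and complex $\varphi$ with $|\varphi|\le1$, set
$$q(\varphi)=1-\alpha+\alpha\varphi^2-\varphi=(1-\varphi)(1-\alpha-\alpha\varphi).$$
Then $q\ge0$ on $[0,1]$, and
$$|q(\varphi)|\ge\max\{\eta|1-\varphi|,\ \tfrac12|1-\varphi|^2\}. \tag{2.1}$$
For the second bound, write $1-\alpha-\alpha\varphi=\frac12(1-\varphi)+\frac\eta2(1+\varphi)$ and note that $\operatorname{Re}[(1-\varphi)(1+\bar\varphi)]\ge0$.

**Lemma 2.2.** *Let $\alpha\le1/2$, and let $Y$ be a real random variable whose characteristic function satisfies $|q(\varphi(t))|\le2t^2$ for all $t$. Then, for $s>0$,*
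$$\Pr(|Y|\ge s)\le4/s,\qquad\mathbb E\min\{Y^2,s^2\}\le8s .$$

*Proof.* By (2.1), $|1-\varphi(t)|\le2|t|$. The first bound follows from the standard inequality $\Pr(|Y|\ge s)\le\frac s2\int_{-2/s}^{2/s}(1-\varphi(t))\,dt$; see [5, Section 3.3]. Integrating the tail gives the second. ∎

## 3. Logarithmic bounds in the 1-norm

### 3.1. The Hellinger transform

For real $t$, put $z=\frac12+\mathrm it$. For nonnegative vectors $\mathbf a,\mathbf b$, define
$$H_t(\mathbf a,\mathbf b)=\sum_ja_j^{z}\,b_j^{1-z},$$
where terms with $a_jb_j=0$ are zero. For stochastic vectors, the moduli of the terms sum to at most 1. The next lemma is a form of the data-processing inequality.

**Lemma 3.1.** *If $G$ is a column-stochastic matrix, then*
$$|H_t(G\mathbf a,G\mathbf b)-H_t(\mathbf a,\mathbf b)|\le(1+4t^2)\big(H_0(G\mathbf a,G\mathbf b)-H_0(\mathbf a,\mathbf b)\big).$$

*Proof.* Let $\beta$ be a complex number of modulus 1, and set
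$$f(a,b)=(1+4t^2)\sqrt{ab}+\operatorname{Re}(\beta a^zb^{1-z}).$$
Since $z(z-1)=-(1+4t^2)/4$, the function $f(\cdot,1)$ is concave. Also, $f$ is continuous and homogeneous of degree one, so it is concave and superadditive on the nonnegative quadrant. Hence
$$\sum_if\big((G\mathbf a)_i,(G\mathbf b)_i\big)\ge\sum_{i,j}G_{ij}f(a_j,b_j)=\sum_jf(a_j,b_j).$$
Optimizing over $\beta$ proves the claim. ∎

**Lemma 3.2.** *Let $\alpha\le1/2$, let $\mathbf x,\mathbf y$ be stochastic, and put $\varphi(t)=H_t(\mathbf x,\mathbf y)$. Suppose that $0<\theta\le1$ and $|q(\varphi(t))|\le2\theta^2(1+4t^2)$ for all $t$. Then*
$$\|\mathbf x-\mathbf y\|_1\le\frac8\pi\,\theta\Big(2+\log\frac1{\max\{\theta,\eta\}}\Big).$$

*Proof.* For $a,b>0$ we have $\min\{a,b\}=\sqrt{ab}\,e^{-|\log(a/b)|/2}$. Moreover, $e^{-|u|}=\frac1\pi\int_{\mathbb R}e^{\mathrm isu}(1+s^2)^{-1}ds$. Therefore
$$\|\mathbf x-\mathbf y\|_1=2-2\sum_i\min\{x_i,y_i\}\le\frac4\pi\int_0^\infty\frac{|1-\varphi(s/2)|}{1+s^2}\,ds.$$
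By (2.1), the numerator is at most each of $2$, $2\theta\sqrt{1+s^2}$ and $2\theta^2(1+s^2)/\eta$. With $\lambda=\max\{\theta,\eta\}$, the integrand is thus at most $2\min\{\theta^2/\lambda,\ \theta/s,\ s^{-2}\}$. Splitting the integral at $\lambda/\theta$ and $1/\theta$ gives the result. ∎

We also need the Taylor estimate
$$|(1+w)^z-1-zw|\le\tfrac12(1+4t^2)w^2,\qquad -\tfrac12\le w\le\tfrac12. \tag{3.1}$$

### 3.2. A perturbation bound

**Theorem 3.3.** *For every $\alpha\in(0,1)$ and every stochastic $\varepsilon$-perturbation with $\varepsilon\le1/2$,*
$$\frac{\|\tilde{\mathbf m}-\mathbf m\|_1}{\|\mathbf m\|_1}\le3\varepsilon\Big(2+\log\frac1{\max\{\varepsilon,\eta\}}\Big).$$

*Proof.* Put $\varphi(t)=H_t(\tilde{\mathbf m},\mathbf m)$. Let $\mathbf b$ be the vector of length $n+n^3$ with entries $(1-\alpha)v_i$ and $\alpha p_{ijk}m_jm_k$. Let $\mathbf a$ be its perturbed counterpart. Summing the entries with first index $i$ defines a column-stochastic $G$ with $G\mathbf b=\mathbf m$ and $G\mathbf a=\tilde{\mathbf m}$.

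Since $\tilde{\mathbf v}-\mathbf v$ has sum zero, (3.1) gives $|H_t(\tilde{\mathbf v},\mathbf v)-1|\le(1+4t^2)\varepsilon^2$. The same holds for each column of $\mathscr P_{(1)}$. Consequently,
$$|H_t(\mathbf a,\mathbf b)-\varphi(t)-q(\varphi(t))|\le(1+4t^2)\varepsilon^2. \tag{3.2}$$
At $t=0$ we have $q(\varphi(0))\ge0$, so $\varphi(0)-H_0(\mathbf a,\mathbf b)\le\varepsilon^2$. Lemma 3.1 now gives
$$|\varphi(t)-H_t(\mathbf a,\mathbf b)|\le(1+4t^2)\varepsilon^2.$$
Together with (3.2), this shows that Lemma 3.2 applies with $\theta=\varepsilon$. ∎

### 3.3. A residual bound

**Theorem 3.4.** *Let $\alpha\le1/2$ and $\varepsilon\le1/2$. If $\mathbf x$ is stochastic and $|T(\mathbf x)-\mathbf x|\le\varepsilon\mathbf x$, then*
$$\|\mathbf x-\mathbf m\|_1\le7\varepsilon\Big(2+\log\frac1{\max\{\varepsilon,\eta\}}\Big)^2 .$$

*Proof.* Put $\delta=\|\mathbf x-\mathbf m\|_1$. We may assume $\delta\ge\varepsilon$, so that $\theta=\sqrt{\varepsilon\delta}$ lies in $[\varepsilon,1]$. Write $T(\mathbf x)_i=x_i(1+w_i)$, where $|w_i|\le\varepsilon$ and $\sum_ix_iw_i=0$.

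Let $h_i=x_i^zm_i^{1-z}$ and $\varphi(t)=\sum_ih_i$. Integrating the derivative of $y^{1-z}$ between $x_i$ and $m_i$ gives
$$|h_i-x_i|\le2|z|\sqrt{x_i}\,|\sqrt{m_i}-\sqrt{x_i}|\le2|z|\,|m_i-x_i|.$$
Hence $|\sum_ih_iw_i|\le2|z|\varepsilon\delta$. By (3.1),
$$|H_t(T(\mathbf x),\mathbf m)-\varphi(t)|\le\tfrac12(1+4t^2)(\varepsilon\delta+\varepsilon^2)\le(1+4t^2)\theta^2. \tag{3.3}$$

Apply Lemma 3.1 with $G=[\mathbf v,\mathscr P_{(1)}]$, $\mathbf a=(1-\alpha,\ \alpha\,\mathbf x\otimes\mathbf x)$ and $\mathbf b=(1-\alpha,\ \alpha\,\mathbf m\otimes\mathbf m)$. Here $H_t(\mathbf a,\mathbf b)=\varphi(t)+q(\varphi(t))$. Using (3.3) at $t=0$ and $q(\varphi(0))\ge0$, we get
$$|H_t(T(\mathbf x),\mathbf m)-\varphi(t)-q(\varphi(t))|\le(1+4t^2)\theta^2 .$$
This and (3.3) give the hypothesis of Lemma 3.2. Thus
$$\delta\le\frac8\pi\sqrt{\varepsilon\delta}\,\Big(2+\log\frac1{\max\{\varepsilon,\eta\}}\Big),$$
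and the claim follows because $64/\pi^2<7$. ∎

**Remark 3.5.** Evaluating $T(\mathbf x)$ involves only sums of nonnegative terms. Barring underflow, the residual condition can therefore be verified in working precision $\mathsf u$ down to $\varepsilon=O(n^2\mathsf u)$. A vector that passes this test is certified to be accurate up to a further squared logarithm, even at $\alpha=1/2$. The theorem does not assert that a particular algorithm reaches such a residual.

## 4. Componentwise perturbation analysis

### 4.1. The role of the relative sensitivities

Let $\alpha<1/2$. A *direction* is a pair $(\dot{\mathbf v},\dot{\mathscr P})$ such that
$$|\dot{\mathbf v}|\le\mathbf v,\qquad|\dot{\mathscr P}|\le\mathscr P,\qquad\sum_i\dot v_i=0,\qquad\sum_i\dot p_{ijk}=0.$$
Let $\dot{\mathbf m}$ be the derivative of $\mathbf m$ along it. Then
$$\dot{\mathbf m}=(1-\alpha)\dot{\mathbf v}+\alpha\dot{\mathscr P}\mathbf m^2+\alpha\mathscr P\dot{\mathbf m}\mathbf m+\alpha\mathscr P\mathbf m\dot{\mathbf m}. \tag{4.1}$$
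The data remain stochastic for small steps of either sign, so $m_i=0$ implies $\dot m_i=0$. Set $u_i=\dot m_i/m_i$, with $0/0=0$.

Consider the following experiment. Draw independently $\xi\in\{0,1\}$ with $\Pr(\xi=1)=\alpha$, and two states $J_1,J_2$ with law $\mathbf m$.

- If $\xi=0$, draw $I$ from $\mathbf v$ and put $N=\dot v_I/v_I$.
- If $\xi=1$, draw $I$ from $p_{\cdot J_1J_2}$ and put $N=\dot p_{IJ_1J_2}/p_{IJ_1J_2}$.

By (1.1), $I$ has law $\mathbf m$. Define
$$U=u_I,\qquad W=\xi\,(u_{J_1}+u_{J_2}).$$

**Lemma 4.1.** *We have $\mathbb EU=0$, $\mathbb EW^2=(1-\eta)\mathbb EU^2$ and $|N|\le1$. Moreover,*
$$\mathbb E[N\mid\xi,J_1,J_2]=0,\qquad U=\mathbb E[W+N\mid I].$$

*Proof.* The entries of $\dot{\mathbf m}$ sum to zero, which gives the first two identities. The claims about $N$ restate the definition of a direction. Finally, $\mathbb E[(W+N)\mathbf 1_{I=i}]$ is the $i$th entry of the right-hand side of (4.1). ∎

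To pass from derivatives to finite perturbations, we join the two sets of data by a segment $(\mathbf v(\tau),\mathscr P(\tau))$, $0\le\tau\le1$. Along it, $\mathbf v(\tau)\ge(1-\tau\varepsilon)\mathbf v$ and $\mathscr P(\tau)\ge(1-\tau\varepsilon)\mathscr P$. Hence
$$\text{the velocity at }\tau\text{ is }\frac{\varepsilon}{1-\tau\varepsilon}\text{ times a direction at }(\mathbf v(\tau),\mathscr P(\tau)). \tag{4.2}$$

### 4.2. Componentwise error bounds

**Theorem 4.2.** *For every $\alpha\in(0,1)$ and every stochastic $\varepsilon$-perturbation with $\varepsilon\le1/2$,*
$$\Big(\sum_{i:\,v_i>0}v_i\log^2\frac{\tilde m_i}{m_i}\Big)^{1/2}\le5\varepsilon .$$
*In particular, if $\mathbf v$ is uniform, then $|\log(\tilde m_i/m_i)|\le5\sqrt n\,\varepsilon$ for every $i$.*

*Proof.* By continuity we may assume $\alpha<1/2$. Lemma 4.1 gives $\mathbb EU^2=\mathbb E[U(W+N)]$ and $\mathbb E[NW]=0$. Expanding the square, we obtain
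$$\mathbb E(U-W)^2+\eta\,\mathbb EU^2=2\,\mathbb E[N(U-W)]\le2\big(\mathbb E(U-W)^2\big)^{1/2}.$$
Thus $\mathbb E(U-W)^2\le4$. The event $\xi=0$ contributes $(1-\alpha)\sum_iv_iu_i^2$ to this expectation, so $\sum_iv_iu_i^2\le8$.

Now apply this estimate along the segment, using (4.2), the inequality $\mathbf v\le\mathbf v(\tau)/(1-\tau\varepsilon)$, and Minkowski's inequality. The left-hand side of the theorem is at most
$$\int_0^1\frac{\sqrt8\,\varepsilon}{(1-\tau\varepsilon)^{3/2}}\,d\tau=2\sqrt8\big((1-\varepsilon)^{-1/2}-1\big)\le5\varepsilon. \qquad∎$$

## 5. A dimension-free bound in the 2-norm

Let $\alpha<1/2$, fix a direction, and let $\mu$ be the law of $U/2$. Merging the states that have the same $u_i$ gives
$$\|\dot{\mathbf m}\|_2^2=\sum_iu_i^2m_i^2\le4\sum_{b\ne0}b^2\mu(\{b\})^2. \tag{5.1}$$
We must therefore bound the atoms of $\mu$. A tail bound of order $1/s$ is not enough, because it allows every dyadic range of $b$ to contribute a constant. The next theorem provides a single probability measure against which all these ranges can be charged.

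### 5.1. A factorization

**Theorem 5.1.** *Let $\alpha<1/2$. For every direction, there are an integer-valued random variable $V$ with $|V-U/2|\le3/2$ and a probability measure $\sigma$ on $\mathbb Z$ such that*
$$1-\mathbb Ee^{\mathrm itV}=|\sin(t/2)|\,\big(1-\hat\sigma(t)\big),\qquad\hat\sigma(t)=\sum_k\sigma_ke^{\mathrm ikt}. \tag{5.2}$$

*Proof.* Let $Z,Z_1,Z_2$ be uniform random signs and let $U_1,U_2$ be copies of $U$, all independent of each other and of the experiment in Section 4.1.

*Step 1: a convex inequality.* For convex $g$,
$$\mathbb Eg(U)\le\mathbb Eg(W+N)\le\mathbb Eg(W+Z_1)\le\tfrac12\mathbb Eg(Z_1)+\tfrac12\mathbb Eg(U_1+U_2+Z_1).$$
The first inequality is Jensen's, by Lemma 4.1. The second holds because $N$ is conditionally centered and lies in $[-1,1]$. The third uses $\alpha\le1/2$ and $\mathbb Eg(U_1+U_2+Z_1)\ge\mathbb Eg(Z_1)$.

Take $g(x)=\mathbb Ef((x+Z_2)/2)$ with $f$ convex. Put $Y=(U+Z)/2$, $Y_j=(U_j+Z_j)/2$ and $B=(Z_1+Z_2)/2$. The inequality becomes
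$$2\,\mathbb Ef(Y)\le\mathbb Ef(B)+\mathbb Ef(Y_1+Y_2). \tag{5.3}$$

*Step 2: passage to the integers.* Round $Y$ at random to $V\in\{\lfloor Y\rfloor,\lceil Y\rceil\}$ so that $\mathbb E[V\mid Y]=Y$. Then $|V-U/2|\le3/2$ and $\mathbb EV=0$. Round $Y_1,Y_2$ independently in the same way to $V_1,V_2$.

Let $f(x)=(x-k)_+$ with $k\in\mathbb Z$. This function is affine between consecutive integers, so $\mathbb Ef(V)=\mathbb Ef(Y)$. Jensen's inequality gives $\mathbb Ef(Y_1+Y_2)\le\mathbb Ef(V_1+V_2)$. Hence, by (5.3),
$$\rho_k:=4\big[\mathbb E(B-k)_++\mathbb E(V_1+V_2-k)_+-2\,\mathbb E(V-k)_+\big]\ge0 .$$
All the variables are bounded and centered, so only finitely many $\rho_k$ are nonzero. Taking second differences gives
$$\tfrac14(\rho_{k+1}-2\rho_k+\rho_{k-1})=\Pr(B=k)+\Pr(V_1+V_2=k)-2\Pr(V=k).$$
Let $\varphi(t)=\mathbb Ee^{\mathrm itV}$. Since $\mathbb Ee^{\mathrm itB}=\cos^2(t/2)$, the Fourier transform of this identity is
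$$(1-\varphi(t))^2=\sin^2(t/2)\,\big(1-\hat\rho(t)\big). \tag{5.4}$$
The left-hand side is $O(t^4)$ as $t\to0$. Thus $\hat\rho(0)=1$, and $\rho$ is a probability measure.

*Step 3: the square root.* For $|w|\le1$, the principal square root has the expansion $\sqrt{1-w}=1-\sum_{j\ge1}\beta_jw^j$, with $\beta_j\ge0$ and $\sum_j\beta_j=1$. Therefore $\sigma=\sum_j\beta_j\rho^{*j}$ is a probability measure, and $\sqrt{1-\hat\rho}=1-\hat\sigma$.

This square root is either zero or has positive real part, while $\operatorname{Re}(1-\varphi)\ge0$. Taking square roots in (5.4) therefore gives (5.2) with the stated sign. ∎

### 5.2. From the factorization to the error bound

Write $\mathcal I(b,r)=[b-r,b+r]$.

**Lemma 5.2.** *If $6\le r\le|b|/2$, then*
$$\mu\big(\mathcal I(b,r/4)\big)\le\frac43\Big(\frac{2r}{b^2}+\frac{\sigma(\mathcal I(b,r))}r\Big).$$

*Proof.* We use the Fourier series
$$|\sin(t/2)|=\sum_{k\ne0}c_k(1-e^{\mathrm ikt}),\qquad c_k=\frac2{\pi(4k^2-1)}\le\frac1{4k^2}.$$
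For bounded $g$, define $\Lambda g(j)=\sum_{k\ne0}c_k\,(g(j)-g(j+k))$. Comparing Fourier coefficients in (5.2) and summing against $g$ gives
$$\mathbb Eg(V)=g(0)-\Lambda g(0)+\sum_j\sigma_j\Lambda g(j). \tag{5.5}$$

Choose $g(x)=(1-(x-b)^2/r^2)_+$. It vanishes on $|x|\le|b|/2$. Hence $g(0)=0$ and
$$-\Lambda g(0)\le\frac1{b^2}\sum_kg(k)\le\frac{4r/3+1}{b^2}\le\frac{2r}{b^2}.$$
If $g(j)=0$, then $\Lambda g(j)\le0$. Otherwise $2g(j)-g(j+k)-g(j-k)\le2\min\{k^2/r^2,1\}$, and so
$$\Lambda g(j)\le\frac12\sum_{k\ge1}\min\{r^{-2},k^{-2}\}\le\frac1r.$$
Thus (5.5) yields $\mathbb Eg(V)\le2r/b^2+\sigma(\mathcal I(b,r))/r$.

Finally, if $|U/2-b|\le r/4$, then $|V-b|\le r/2$ and $g(V)\ge3/4$. ∎

**Theorem 5.3.** *For every $n$, every $\alpha\in(0,1)$ and every stochastic $\varepsilon$-perturbation with $\varepsilon\le1/2$,*
$$\|\tilde{\mathbf m}-\mathbf m\|_2\le600\,\varepsilon\,\|\mathbf m\|_1 .$$
*Moreover, (1.3) holds.*

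*Proof.* By continuity we may assume $\alpha<1/2$. We first show that the last sum in (5.1) is at most $200^2$.

For each atom $b\ne0$ of $\mu$, let $r_b$ be the largest $r\ge0$ such that
$$\sigma(\mathcal I(b,r))\ge256\,r^2/b^2.$$
The maximum exists because the intervals are closed, and $r_b\le|b|/16$. By Lemma 5.2,
$$\mu(\mathcal I(b,r/4))\le344\,r/b^2\qquad\text{whenever } r>r_b\text{ and }6\le r\le|b|/2. \tag{5.6}$$

*Atoms with $r_b<3/4$.* These satisfy $b^2\mu(\{b\})\le2064$. This is trivial if $|b|<12$, and otherwise follows from (5.6) with $r=6$. Since $\mu$ has total mass 1, these atoms contribute at most $2064$ to the sum.

*Atoms with $r_b\ge3/4$.* Go through these finitely many atoms in order of decreasing $r_b$. Select an atom if its interval $\mathcal I(b,r_b)$ is disjoint from those already selected. Then every such atom lies in $\mathcal I(b,2r_b)$ for some selected $b$.

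For a selected $b$, apply (5.6) with $r=8r_b$. Every $b'\in\mathcal I(b,2r_b)$ satisfies $|b'|\le9|b|/8$, so
$$\sum_{b'\in\mathcal I(b,2r_b)}b'^2\mu(\{b'\})^2\le\Big(\frac{9|b|}8\cdot\frac{2752\,r_b}{b^2}\Big)^2=3096^2\,\frac{r_b^2}{b^2}\le194^2\,\sigma(\mathcal I(b,r_b)).$$
The selected intervals are disjoint and $\sigma$ is a probability measure. Hence these atoms contribute at most $194^2$.

Since $2064+194^2<200^2$, inequality (5.1) gives $\|\dot{\mathbf m}\|_2\le400$ for every direction. Integrating with (4.2), we obtain
$$\|\tilde{\mathbf m}-\mathbf m\|_2\le400\log\frac1{1-\varepsilon}\le600\varepsilon .$$
The bound (1.3) follows from this, the inequality $\|\cdot\|_1\le\sqrt n\,\|\cdot\|_2$, and Theorem 3.3. ∎

## 6. Sharpness of the bounds

**Theorem 6.1.** *There is an absolute constant $c>0$ such that the following hold for every $n\ge2$.*

1. *For every $\alpha\in(0,1)$ and $\varepsilon\in(0,1/2]$, there are data and a stochastic $\varepsilon$-perturbation with $\|\tilde{\mathbf m}-\mathbf m\|_1\ge c\,\varepsilon L\,\|\mathbf m\|_1$, where $L$ is as in (1.3).*
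2. *For $\alpha=1/2$ and uniform $\mathbf v$, there is a stochastic tensor $\mathscr P$ such that, for all sufficiently small $\varepsilon$, some stochastic $\varepsilon$-perturbation gives $\max_i|\tilde m_i-m_i|/m_i\ge c\sqrt n\,\varepsilon$.*

In the examples, the tensor performs low-precision addition. The state at the root of a random tree then approximates the sum of the signs at its leaves.

### 6.1. The construction

Fix $\gamma=10^{-7}$. Given $K\ge1$, put
$$\eta=e^{-K},\qquad\alpha=\frac{1-\eta}2,\qquad M=\frac1{\gamma\eta},\qquad\Delta(x)=\max\Big\{\frac{\gamma|x|}K,\ \frac{x^2}M\Big\}.$$
Let $a_0=0$, $a_1=1$ and $a_{j+1}=a_j+\lceil\Delta(a_j)\rceil$ for $j\ge1$, stopping at the first $a_\ell\ge2M$. Put $A=\{\pm a_j:0\le j\le\ell\}$.

We have $a_\ell\le7M$, $a_{j+1}\ge(1+\gamma/K)a_j$ and $a_j^2\le M(a_{j+1}-a_j)$. Hence, for an absolute constant $C_0$,
$$|A|\le\min\{C_0K^2,\ 15M\},\qquad\sum_{a\in A}a^2\le112M^2. \tag{6.1}$$

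Define a random operation $\oplus$ on $A$. Let $a$ be the operand of larger modulus (the first one in a tie), and let $b$ be the other.

- If $|b|\le\Delta(a)$, then $b$ is *discarded* and the result is $a$.
- Otherwise $|a|<M$, so $|a+b|<2M$. The result is $a+b$, rounded at random to a neighboring point of $A$ so as to preserve the mean (stochastic rounding; see [4]).

Since $a+b$ is an integer, the rounding error in the second case is at most $\Delta(a+b)\le4\Delta(a)$. In both cases, the difference $\zeta$ between the result and $a+b$ satisfies
$$\zeta^2\le16\min\{b^2,\Delta(a)^2\}. \tag{6.2}$$

Give each state a *value* in $A$, and designate one state for each element of $A$. Let $p_{\cdot jk}$ be the law of the designated state obtained by applying $\oplus$ to the values of $j$ and $k$. We use two choices of $\mathbf v$.

- **Case I.** Here $n\ge|A|$, and $\mathbf v$ gives mass $1/2$ to each of the designated states of value $\pm1$. Any additional states have value 0 and are never reached.
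- **Case II.** Here $n\ge112M^2/\gamma$, and $\mathbf v$ is uniform. The additional states have values $1$ and $-1$ in equal numbers, with at most one left over, which has value 0.

Let $X_0$ be the value of a state drawn from $\mathbf v$, and let $S_0=\operatorname{sign}X_0$. In both cases $X_0$ is symmetric, and by (6.1),
$$\mathbb E(X_0-S_0)^2\le\gamma,\qquad\mathbb ES_0^2\ge1-\gamma,\qquad\mathbb EX_0^2\le2.$$
We use the direction in which $\dot{\mathscr P}=0$ and $\dot v_i$ is $v_i$ times the sign of the value of $i$.

### 6.2. The sensitivities of the examples

**Proposition 6.2.** *In Case I, $\|\dot{\mathbf m}\|_1\ge K/12$. In Case II, $\max_i|u_i|\ge1/(32\eta)$.*

*Proof.* Grow a tree in which each node independently has two children with probability $\alpha$ and is a leaf otherwise. The expected number of leaves is $(1-\alpha)/\eta$. Draw the states of the leaves from $\mathbf v$, and those of the other nodes from $\mathscr P$, given the states of their children.

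The root state $I$ has law $\mathbf m$. Let $X$ be its value, and let $S$ be the sum of the signs of the leaf values. The vector with entries $\mathbb E[S\mathbf 1_{I=i}]$ solves (4.1), whose solution is unique. Thus
$$U=\mathbb E[S\mid I],\qquad\eta\,\mathbb ES^2=(1-\alpha)\mathbb ES_0^2 .$$
The pair $(X,S)$ has the same law as $(-X,-S)$. We write $(X_1,S_1)$ and $(X_2,S_2)$ for independent copies of it.

Call a random variable $Y$ *controlled* if it satisfies the conclusions of Lemma 2.2 and $\mathbb EY^2\le3/\eta$. Use the tail bound $4/s$ for $s\le1/\eta$, and Chebyshev's inequality beyond that point. For a controlled variable this gives
$$\mathbb E|Y|\le8K,\qquad\mathbb E|Y|^{3/2}\le21\eta^{-1/2}. \tag{6.3}$$
The variable $S$ is controlled, since its characteristic function satisfies $q(\varphi_S(t))=(1-\alpha)(1-\cos t)\,\mathbb ES_0^2$.

*Step 1: $X$ is controlled.* Put $\zeta=X_1\oplus X_2-X_1-X_2$ and $Q=\alpha\,\mathbb E\zeta^2$. For $g$ with bounded second derivative,
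$$|\mathbb Eg(X_1\oplus X_2)-\mathbb Eg(X_1+X_2)|\le\tfrac12\|g''\|_\infty\,\mathbb E\zeta^2 .$$
To see this when rounding occurs, expand about $X_1+X_2$; the linear term has conditional mean zero. When an operand is discarded, expand about the other one; the linear term has mean zero by the symmetry of the discarded operand.

Taking $g(x)=e^{\mathrm itx}$ and $g(x)=x^2$ gives
$$|q(\varphi_X(t))|\le\tfrac12(2+Q)t^2,\qquad\eta\,\mathbb EX^2\le2+Q.$$
So if $Q\le1$, then $X$ is controlled. In that case (6.2), Lemma 2.2 and (6.3) yield
$$Q\le16\,\mathbb E\min\{X_2^2,\Delta(X_1)^2\}\le128\,\mathbb E\Delta(X)\le128(8\gamma+3\gamma)=1408\gamma<1.$$
The same implication holds with any parameter $\alpha'\in[0,\alpha]$ in place of $\alpha$, keeping $\mathbf v,\mathscr P,K,\eta$ fixed, because $1-2\alpha'\ge\eta$. The quantity $Q$ is continuous in $\alpha'$ and vanishes at $\alpha'=0$. It follows that $Q\le1408\gamma$ throughout, and $X$ is controlled.

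*Step 2: $X$ is close to $S$.* Put $D=X-S$ and $D_j=X_j-S_j$. Conditioning on whether the root is a leaf gives
$$\eta\,\mathbb ED^2\le\gamma+Q+2\alpha\,\mathbb E[\zeta(D_1+D_2)].$$
Rounding contributes zero to the last expectation. When $X_2$ is discarded, $\zeta=-X_2$. The term $X_2D_1$ then contributes zero by symmetry, while $-X_2D_2\le|X_2S_2|$. The same applies when $X_1$ is discarded. Therefore
$$\eta\,\mathbb ED^2\le1409\gamma+2\,\mathbb E\big[|X_2S_2|\,\mathbf 1_{|X_2|\le\Delta(X_1)}\big].$$
For $b\ne0$, the tail bound for $X$ gives
$$\Pr(\Delta(X_1)\ge|b|)\le\frac{4\gamma}{K|b|}+\frac4{\sqrt{M|b|}}.$$
By Hölder's inequality and (6.3), the last expectation is thus at most
$$\frac{4\gamma}K\,\mathbb E|S|+\frac4{\sqrt M}\,\mathbb E\big[|S|\,|X|^{1/2}\big]\le32\gamma+84\sqrt\gamma .$$
With our choice of $\gamma$, this proves $\eta\,\mathbb ED^2\le1/8$. Conditional expectation minimizes the mean square error, so
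$$\eta\,(\mathbb ES^2-\mathbb EU^2)=\eta\,\mathbb E(S-U)^2\le1/8. \tag{6.4}$$

*Step 3: the law of $U$.* In the notation of Lemma 4.1, $N=S_0$ when $\xi=0$, and $N=0$ otherwise. Hence $\mathbb EN^2=\eta\,\mathbb ES^2$, and (6.4) gives
$$\mathbb E(W+N-U)^2=\mathbb E(W+N)^2-\mathbb EU^2=\mathbb EN^2-\eta\,\mathbb EU^2\le1/8.$$
Expand $e^{\mathrm it(W+N)}$ about $U$. The linear term has mean zero by Lemma 4.1, so
$$\big|q(\varphi_U(t))-(1-\alpha)(1-\cos t)\,\mathbb ES_0^2\big|\le t^2/16. \tag{6.5}$$

In Case I, $\mathbb ES_0^2=1$ and $U$ is an odd function of $X$. Thus $\psi=1-\varphi_U$ is real and nonnegative. For $0\le t\le1$ we have $1-\cos t\ge11t^2/24$, so (6.5) gives $\psi(\eta+\alpha\psi)\ge t^2/6$. This forces $\psi(t)\ge t/7$ for $\eta\le t\le1$. Consequently,
$$\|\dot{\mathbf m}\|_1=\mathbb E|U|=\frac2\pi\int_0^\infty\frac{\psi(t)}{t^2}\,dt\ge\frac{2K}{7\pi}\ge\frac K{12}.$$

In Case II, (6.5) and Lemma 2.2 give $\mathbb EU^2\le8\max_i|u_i|$. On the other hand, (6.4) gives $\eta\,\mathbb EU^2\ge(1-\gamma)/2-1/8\ge1/4$. Together these prove the second claim. ∎

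### 6.3. Proof of Theorem 6.1

An example with parameter $\alpha$ can be moved to any $\alpha_*\in[\alpha,1/2]$. Keep $\mathbf v$, and replace $p_{ijk}$ with
$$\frac\alpha{\alpha_*}\,p_{ijk}+\Big(1-\frac\alpha{\alpha_*}\Big)v_i. \tag{6.6}$$
Do the same for the perturbed data. This leaves both stochastic solutions unchanged, and an $\varepsilon$-perturbation remains an $\varepsilon$-perturbation.

*Part 1.* Let $\alpha_*\le1/2$ be the given parameter. Put $K=c_0L$, where $c_0=\min\{1/7,C_0^{-1/2}\}$.

If $K<1$, take $\mathbf v=(\frac12,\frac12,0,\dots,0)^T$ and $p_{ijk}=v_i$, so that $\mathbf m=\mathbf v$. Multiply the entries with $i=1$ by $1+\varepsilon$ and those with $i=2$ by $1-\varepsilon$. Then $\|\tilde{\mathbf m}-\mathbf m\|_1=\varepsilon>c_0\varepsilon L$.

If $K\ge1$, use Case I, which is possible because $C_0K^2\le n$. Since $L\ge6K+1$, both $1-2\alpha_*$ and $\varepsilon$ are at most $e^{-6K}$. In the notation of the construction, this gives $\alpha\le\alpha_*$ and $\varepsilon\le\eta^3/12$.

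Along the path $\mathbf v+\tau\dot{\mathbf v}$ we have $R_{\mathbf m}\mathbf m'=(1-\alpha)\dot{\mathbf v}$ and $R_{\mathbf m}\mathbf m''=2\alpha\mathscr P(\mathbf m')^2$. Hence $\|\mathbf m''\|_1\le\eta^{-3}$. Taylor's formula and Proposition 6.2 now give
$$\|\tilde{\mathbf m}-\mathbf m\|_1\ge\frac{\varepsilon K}{12}-\frac{\varepsilon^2}{2\eta^3}\ge\frac{\varepsilon K}{24}.$$
Move this example to $\alpha_*$ by (6.6).

*Part 2.* Put $\eta=(112/(\gamma^3n))^{1/2}$. If $\eta\le1/e$, Case II applies with $K=\log(1/\eta)$. Proposition 6.2 then gives a relative derivative at least a fixed multiple of $\sqrt n$. This proves the claim for small $\varepsilon$, after moving the example to $\alpha_*=1/2$ by (6.6).

If $\eta>1/e$, then $n$ is bounded by an absolute constant. In this case take $p_{ijk}=v_i=1/n$, and perturb the entries with $i=1,2$ as in Part 1. ∎

## 7. Conclusions

Under relative perturbations that preserve stochasticity, the minimal solution of (1.1) is stable in the 2-norm with an absolute constant. In the 1-norm, the singularity at $\alpha=1/2$ costs only a logarithmic factor, capped at order $\sqrt n$, and this cost does occur. Theorems 5.3 and 6.1, together with Hölder's inequality, also settle the other $p$-norms. At $\alpha=1/2$, for $n\ge2$ and $1\le p\le\infty$, the worst-case value of $\|\tilde{\mathbf m}-\mathbf m\|_p/\varepsilon$ has order $n^{\max\{1/p-1/2,\,0\}}$.

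The numerical constants have not been optimized. We have not treated tensors of higher order, or the non-minimal stochastic solutions that exist for $\alpha>1/2$. We also leave open whether the squared logarithm in Theorem 3.4 is necessary.
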